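# Quadratic Convergence to Only Local Nash Equilibria in Zero-Sum Games with Arbitrary Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta et al. gave a second-order method for unconstrained nonconvex-nonconcave zero-sum games. Under nondegeneracy assumptions, its stable fixed points are the strict local Nash equilibria, which it approaches at a linear rate. We extend this characterization to games with a shared convex constraint set and make the rate quadratic. The set is accessed only through projections, and its boundary may be nonsmooth. For every closed convex set and almost every perturbation of the payoff, each stationary point either repels all nearby iterates of our method or is a strict local generalized Nash equilibrium that attracts them quadratically. Under a constraint qualification, or for semialgebraic sets, the repelling points are exactly the stationary points that are not equilibria. The main tool is an almost-everywhere second-order expansion for the slices of a convex set.

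## 1 Introduction

Two players choose $z=(x,y)\in\mathbb R^n\times\mathbb R^m$ from a closed convex set $\mathcal G$:

$$
\text{Player 1: }\min_x f(x,y),\qquad \text{Player 2: }\max_y f(x,y),\qquad (x,y)\in\mathcal G. \tag{Game 1}
$$

No convexity or concavity of $f$ is assumed, and $d=n+m$. A stationary point of such a game may leave a player with a profitable small deviation, and gradient descent-ascent can converge to it nonetheless.

Gupta et al. (2024) address this with their dynamics DND. Suppose that $\mathcal G=\mathbb R^d$, that the Hessian and its diagonal blocks are invertible at critical points, and that a nonzero gradient never lies in the kernel of the Hessian. Their main result states that the fixed points of DND are the critical points, that the stable ones are the strict local Nash equilibria, and that convergence is asymptotically linear. Their accelerated variant is quadratic until it reaches a neighborhood of a critical point.

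Constraints add two difficulties. First, whether a boundary point is an equilibrium depends on the curvature of $\mathcal G$. Second, each player moves in a *slice* of $\mathcal G$, obtained by freezing the opponent's strategy. The curvature of a slice can be discontinuous in that strategy, which an algorithm knows only approximately.

Our contributions are as follows.

1. We introduce **Sli**ced **N**ash **D**ynamics (SliND), which uses one gradient and one Hessian per iteration. Every regular stationary point either attracts it quadratically and is a strict local equilibrium, or repels it (Theorem 7). No kernel assumption or bound on the coupling between the players is needed.
2. We prove that regularity is generic for **every** closed convex set (Theorem 8). This rests on an analogue of Alexandrov's theorem for slices (Theorem 4), our main technical result.
3. Under a constraint qualification, a regular stationary point is stable if and only if it is a local generalized Nash equilibrium. For semialgebraic sets the qualification is generically unnecessary (Section 5). For general sets it cannot be omitted (Appendix B).
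4. We show that the constrained method of Gupta et al. can converge to a non-equilibrium from an open set of initial points (Section 3.3).

## 2 Related Work

**The unconstrained setting.** Dynamics that exclude non-Nash critical points were introduced by Adolphs et al. (2019) and Mazumdar et al. (2019). For the different notion of a local minimax point, see Hu and Simchi-Levi (2026) and Chen et al. (2026). The latter pair a local contraction with a separate curvature test, as we do. Reversing a Newton step according to a sign goes back to Branin (1972).

**The constrained setting.** Quadratic convergence to solutions of first-order conditions is classical (Josephy, 1979; Bonnans, 1994; see Diao et al., 2026, for games). Our Newton point is an inexact Josephy step. Chinchilla et al. (2023) study stability and instability of interior-point methods for minimax problems.

Closest to our work is the inertia-corrected Newton method of Zhang and Tsiotras (2026). It converges quadratically near generalized Nash equilibria that satisfy second-order and nonsingularity conditions, given smooth constraints, linear independence, strict complementarity and a fixed active set. They prove instability of non-equilibria only for sufficiently weak coupling between the players. They allow nonconvex constraints, which we do not. For shared convex constraints, we remove weak coupling and need no description of the set by smooth inequalities.

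**Genericity and convex geometry.** Generic nondegeneracy is known for smooth programs (Spingarn and Rockafellar, 1979), semialgebraic minimization (Drusvyatskiy et al., 2016) and unconstrained zero-sum games (Mazumdar and Ratliff, 2019). Expressing second-order conditions through the derivative of a proximal map follows Poliquin and Rockafellar (1996) and Stella et al. (2017). Our covering argument adapts the regions of Macbeath (1952) and their overlap property (Ewald et al., 1970), in the spirit of Caffarelli and Gutiérrez (1996). We also use a theorem of Caravenna and Daneri (2010).

## 3 Preliminaries

Let $\Pi$ be the Euclidean projection onto $\mathcal G$, and set

$$
\omega=(\nabla_xf,-\nabla_yf),\qquad J=\nabla\omega,\qquad R(z)=z-\Pi(z-\omega(z)).
$$

### 3.1 Game-theoretic Concepts

**Definition 1 (Equilibrium).** A point $z^*\in\mathcal G$ is a *local generalized Nash equilibrium* (local GNE) if $f(x^*,y)\le f(z^*)\le f(x,y^*)$ for all nearby $(x^*,y),(x,y^*)\in\mathcal G$. It is *strict* if the inequalities are strict for $y\ne y^*$ and $x\ne x^*$. A point is *stationary* if $R(z^*)=0$.

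If $\mathcal G$ is a product, every local GNE is stationary. For coupled constraints, the stationary equilibria are the variational ones. Like Gupta et al., we seek these.

### 3.2 A Dynamical Systems Perspective

**Definition 2 (Stability).** A fixed point of an iteration on $\mathcal G$ is a *locally asymptotically stable equilibrium* (LASE) if it is Lyapunov stable and attracts a relative neighborhood. It is a *repeller* if, on some relative neighborhood, every step multiplies the distance to it by at least a constant greater than one.

### 3.3 Motivation: Limiting Behavior of Projected DND

The constrained method SeCoND of Gupta et al. uses the direction

$$
\delta=[J^\top J(J+J^\top+\beta)+E]^{-1}J^\top\omega,
$$

where $\beta$ and $E$ are regularizers. With unit step, it moves to $\Pi(z-\delta)$ from interior points and to $\Pi(z-\langle\delta,\omega\rangle\omega/\|\omega\|^2)$ from boundary points. Their theorem asserts that its limits are local GNEs.

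Take $f=\frac12x^2+4xy-\frac12y^2$ and $\mathcal G=[0,1]\times[1,2]$, with the admissible choices $\beta=\operatorname{diag}(1,-1)$ and $E=0$. All hypotheses of that theorem hold, and $\delta=(x/3,y)$.

An interior point with $x>3/4$ moves to $(2x/3,1)$. On the edge $y=1$, $x\in[1/2,1]$, we have

$$
\omega=(x+4,\,1-4x),\qquad \langle\delta,\omega\rangle=\tfrac13(x^2-8x+3)\le-\tfrac14 .
$$

The iterates therefore move right along the edge, reach $(1,1)$ in finitely many steps, and stay there. Since $\nabla_xf(1,1)=5$, Player 1 gains by decreasing $x$. The theorem thus fails as stated.

## 4 Our Method and Main Results

The following assumption is in force throughout. Proofs are in Appendix A.

**Assumption 1.** The set $\mathcal G$ is nonempty, closed and convex, and $f$ has a locally Lipschitz Hessian on $\mathbb R^d$.

### 4.1 The Curvature Seen by One Player

The projection is the gradient of the convex function $\Psi(w)=\langle w,\Pi w\rangle-\frac12\|\Pi w\|^2$. Write

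$$
D_w(a)=\Psi(w+a)-\Psi(w)-\langle\Pi w,a\rangle .
$$

Where $\Pi$ is differentiable, its Jacobian $P=P(w)$ is symmetric, $0\preceq P\preceq I$, and $D_w(a)=\frac12a^\top Pa+o(\|a\|^2)$. With $^+$ denoting the pseudoinverse, define

$$
\Sigma_x=P_{xx}-P_{xy}P_{yy}^+P_{yx},\qquad\text{so that}\qquad \xi^\top\Sigma_x\xi=\min_s\,(\xi,s)^\top P(\xi,s).
$$

Define $\Sigma_y$ by exchanging the blocks.

The matrix $\Sigma_x$ is the natural candidate for the derivative of the projection onto Player 1's slice. However, it is discontinuous in $P$. For the orthogonal projector onto the line through $(1,\eta)$, it equals $1$ if $\eta=0$ and $0$ otherwise. An accurate estimate of $P$ therefore need not give an accurate estimate of $\Sigma_x$. The following property allows us to estimate it directly.

**Definition 3 (Sliceable point).** A point $w$ is *sliceable* if $\Pi$ is differentiable at $w$, if for every $\rho>0$

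$$
\min_{\|s\|\le\rho}D_w(\xi,s)=\tfrac12\xi^\top\Sigma_x\xi+o(\|\xi\|^2)\qquad(\xi\to0), \tag{1}
$$

and if the same holds with the players exchanged.

Differentiability alone controls only $s=O(\|\xi\|)$, whereas $\rho$ in (1) is fixed.

**Theorem 4.** *For every nonempty closed convex set $\mathcal G$, Lebesgue-almost every $w\in\mathbb R^d$ is sliceable.*

For symmetric $A$ and $\Sigma\succeq0$, put

$$
\mu(A,\Sigma)=\lambda_{\min}\big(I+\Sigma^{1/2}(A-I)\Sigma^{1/2}\big).
$$

At a stationary point $z^*$, evaluate $P,\Sigma_x,\Sigma_y$ at $w^*=z^*-\omega(z^*)$, and set

$$
\mu^*=\min\{\mu(\nabla^2_{xx}f(z^*),\Sigma_x),\ \mu(-\nabla^2_{yy}f(z^*),\Sigma_y)\}.
$$

**Definition 5 (Regular and qualified points).** A stationary point $z^*$ is *regular* if $w^*$ is sliceable, $M=I-P(I-J(z^*))$ is invertible, and $\mu^*\ne0$. It is *qualified* if, for some $C>0$ and all $z=(x,y)\in\mathcal G$ near $z^*$,

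$$
\operatorname{dist}\big(z,\ \mathcal G\cap(\mathbb R^n\times\{y^*\})\big)\le C\|y-y^*\|,
$$

and likewise with the players exchanged.

**Proposition 6.** *Let $z^*$ be a regular stationary point. If $\mu^*>0$, it is a strict local GNE. If $\mu^*<0$ and $z^*$ is qualified, it is not a local GNE.*

### 4.2 Sliced Nash Dynamics

SliND computes a Newton point and estimates $\mu^*$. It moves toward the Newton point if the estimate is positive and away from it otherwise.

**Algorithm 1 (one iteration of SliND).** The inputs are $z\in\mathcal G$ and $\alpha\in[0,1]$. If $R(z)=0$, return $z$. Otherwise set

$$
r=\min\{\|R(z)\|,\tfrac12\},\qquad t=\sqrt r,\qquad \ell=\lceil\log_2(1/r)\rceil,\qquad w=z-\omega(z).
$$

1. **Newton point.** Let $\tilde P$ have columns $(\Pi(w+te_j)-\Pi w)/t$, and let $B=I-\tilde P(I-J(z))$. From $u_0=z$, take $\ell$ steps of
$$
u_{j+1}=u_j-B^+\big[u_j-\Pi\big(u_j-\omega(z)-J(z)(u_j-z)\big)\big].
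$$
2. **Slice curvature.** Given $\xi\in\mathbb R^n$, start from $s_0=0$ and take $\ell$ steps of
$$
s_{j+1}=s_j-[\Pi(w+(t\xi,s_j))-\Pi w]_y .
$$
Put $Q(\xi)=2D_w(t\xi,s_\ell)/t^2$. Form the symmetric matrix with entries $\frac14[Q(e_i+e_j)-Q(e_i-e_j)]$ for $i\le j$, and let $\tilde\Sigma_x$ be its positive semidefinite part. Obtain $\tilde\Sigma_y$ in the same way.
3. **Direction.** Set $\sigma=1$ if $\mu(\nabla^2_{xx}f(z),\tilde\Sigma_x)$ and $\mu(-\nabla^2_{yy}f(z),\tilde\Sigma_y)$ are both positive, and $\sigma=-1$ otherwise. Let $\hat z=\Pi(z+\sigma(u_\ell-z))$.
4. **Step.** If $\|\hat z-z\|<r^2$, replace $\hat z$ by $\Pi w$. Return $z+(1-\alpha r)(\hat z-z)$.

All iterates are feasible. An iteration uses one gradient, one Hessian and $O(d^2\log(1/r))$ projections. It requires no problem constants.

**Theorem 7.** *Let $z_k$ be the iterates of SliND with any parameters $\alpha_k\in[0,1]$.*

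1. *The fixed points are exactly the stationary points. If $z_k$ converges, its limit is stationary.*
2. *A regular stationary point $z^*$ with $\mu^*>0$ is a strict local GNE and a LASE. There is a constant $C$ such that, whenever $z_k$ is near $z^*$,*
$$
\|z_{k+1}-z^*\|\le C\|z_k-z^*\|^2 .
$$
3. *A regular stationary point $z^*$ with $\mu^*<0$ is a repeller, and*
$$
z_{k+1}-z^*=2(z_k-z^*)+o(\|z_k-z^*\|).
$$
4. *A regular qualified stationary point is a LASE if and only if it is a local GNE, and it is then strict.*
5. *Suppose that all stationary points are regular, that $z_0\in\mathcal G$ is any nonstationary point, and that the $\alpha_k$ are independent and uniform on $[0,1]$. Almost surely, if $z_k$ converges, then it converges quadratically to a strict local GNE.*

To show that regularity is typical, consider the payoffs

$$
f_{\varepsilon,b}=f+\tfrac\varepsilon2(\|x\|^2-\|y\|^2)+b_x^\top x-b_y^\top y,\qquad(\varepsilon,b)\in\mathbb R\times\mathbb R^d .
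$$

**Theorem 8.** *Fix any $f$ and $\mathcal G$ satisfying Assumption 1, and any null set $\mathcal N\subset\mathbb R^d$. For almost every $(\varepsilon,b)$, every stationary point of the game with payoff $f_{\varepsilon,b}$ is regular and has $w^*\notin\mathcal N$.*

## 5 Guarantees in Games with Different Structures

### 5.1 Unconstrained Games

If $\mathcal G=\mathbb R^d$, every point is sliceable, $M=J(z^*)$, and $\mu(A,I)=\lambda_{\min}(A)$. The invertibility assumption of Gupta et al. therefore implies regularity. Theorem 7 gives their characterization of fixed and stable points without the kernel assumption, and with a quadratic rate. The derivative of the iteration at a fixed point is $0$ or $2I$, so their conclusion on real eigenvalues also holds. This special case is elementary, since SliND reduces to a signed, damped Newton method.

### 5.2 Product, Polyhedral and Strictly Feasible Constraints

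Let $\mathcal G=\mathcal X\times\mathcal Y$ with arbitrary closed convex factors. The qualification holds with $C=1$. Thus, for almost every $(\varepsilon,b)$, **the LASE of SliND are exactly the local Nash equilibria**.

For polyhedra, the qualification follows from Hoffman's error bound.

It also holds for $\mathcal G=\mathcal C\cap(\mathcal X\times\mathcal Y)$, with $\mathcal C$ closed and convex, if each player can deviate within their own set into $\operatorname{int}\mathcal C$. Indeed, suppose $\bar x\in\mathcal X$ and $\mathcal C$ contains the ball of radius $\rho$ about $(\bar x,y^*)$. Given $(x,y)\in\mathcal G$ with $\eta=\|y-y^*\|>0$, mix it with $(\bar x,\,y^*-\rho(y-y^*)/\eta)$, giving the latter weight $\eta/(\eta+\rho)$. The result lies in the slice, at distance $O(\eta)$.

### 5.3 Semialgebraic Constraints

**Proposition 9.** *Suppose that near $w$, the map $\Pi$ is $C^1$ and $P_{xx},P_{yy}$ have constant ranks. Then $w$ is sliceable. If $w=w^*$, Proposition 6 and part 4 of Theorem 7 hold without the qualification.*

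If $\mathcal G$ is semialgebraic, so is $\Pi$, and this hypothesis holds outside a null set. By Theorem 8, for almost every $(\varepsilon,b)$ the LASE are exactly the stationary local GNEs. This covers all coupled second-order cone and semidefinite constraints.

**Remark 10 (General-sum games).** No proof uses the zero-sum structure. The results hold for any number of players whose costs have locally Lipschitz Hessians. One lets $\omega$ stack the players' own gradients, takes $y$ to comprise all opponents of the player considered, and perturbs $\omega$ by $\varepsilon z+b$.

## 6 Conclusion and Future Work

Selection of local Nash equilibria and quadratic convergence are compatible with arbitrary shared convex constraints. Our guarantees have three limits. They do not ensure convergence from distant initial points. They do not quantify the neighborhoods in Theorem 7. They also do not classify irregular points, such as those where strict complementarity fails on a polyhedron; recognizing local minima there is NP-hard (Murty and Kabadi, 1987). Quantitative versions for particular cones, and a numerical study, are natural next steps.

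## Appendix A. Proofs

We treat Player 1 and write $\Sigma=\Sigma_x$. Player 2 is symmetric. The function $D_w$ is convex and nonnegative with a 1-Lipschitz gradient, and $\Pi$ is firmly nonexpansive. Hence

$$
\|\Pi(w+a)-\Pi w\|^2\le2D_w(a)\le\|a\|^2,\qquad \|\Pi u-\Pi u'\|^2\le\langle\Pi u-\Pi u',u-u'\rangle, \tag{2}
$$

and $\sqrt{2D_w}$ is 1-Lipschitz. At points of differentiability, define

$$
T=\begin{bmatrix}I\\-P_{yy}^+P_{yx}\end{bmatrix},\qquad N=P-\operatorname{diag}(\Sigma,0).
$$

Then $N\succeq0$, $NT=0$ and $PT\xi=(\Sigma\xi,0)$. In particular,

$$
D_w(T\xi)=\tfrac12\xi^\top\Sigma\xi+o(\|\xi\|^2). \tag{3}
$$

### A.1 Proof of Theorem 4

Equation (3) gives the upper bound in (1). For the lower bound, we first prove a differentiation theorem for regions adapted to $\Psi$. We use it to treat $s\to0$, and then pass to bounded $s$.

For $c\in\mathbb R^d$ and $h,\delta>0$, define the symmetric convex body

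$$
K(c,h,\delta)=\{b:\ \|b\|\le\delta,\ \ \Psi(c+b)+\Psi(c-b)-2\Psi(c)\le h\}.
$$

On this body, $0\le D_c\le h$. With $K=K(c,h,\delta)$, call $c+\frac12K$ a *$(\delta,\Lambda)$-cell of $w$* if $w\in c+\Lambda K$.

**Lemma 11.** *Let $g$ be bounded, measurable and matrix-valued. For almost every $w$ and every integer $\Lambda\ge1$,*

$$
\inf_{\delta>0}\ \sup_{U}\ \frac1{|U|}\int_U\|g(u)-g(w)\|\,du=0,
$$

*where $U$ ranges over the $(\delta,\Lambda)$-cells of $w$.*

*Proof.* Fix $\delta$. Let $K=K(c,h,\delta)$ and $K'=K(c',h',\delta)$ with $h'\le h$, and suppose that $c+\frac12K$ and $c'+\frac12K'$ share a point $u$. We claim that $K'\subset12K$.

Take $v\in K'$. Since $u\pm v/2\in c'+K'$, the second difference of $\Psi$ at $u$ with increment $v/2$ is at most $2h$. Put $\Delta=D_c(\cdot-c)$. Then

$$
\Delta(u+v/2)+\Delta(u-v/2)\le2h+2\Delta(u)\le4h .
$$

The point $c\pm v/4$ is the midpoint of $u\pm v/2$ and $2c-u$, and $\Delta(2c-u)\le h$. Hence $\Delta(c+v/4)+\Delta(c-v/4)\le3h$. Convexity gives $v/12\in K$, proving the claim. It follows that $c'+2\Lambda K'\subset c+31\Lambda K$.

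Let $g_1\ge0$ be integrable. Let $O$ be the union of the interiors of $c+2\Lambda K$, over all regions $c+\frac12K$ on which $g_1$ has average greater than $\eta$. Cover a compact subset of $O$ by finitely many of these sets, and select disjoint regions greedily in order of decreasing $h$. The inclusion above yields

$$
|O|\le(62\Lambda)^d\|g_1\|_1/\eta,
$$

uniformly in $\delta$.

Fix a ball, and approximate $g$ in $L^1$ on a larger ball by a uniformly continuous $g_0$. Apply the bound to $g_1=\|g-g_0\|$, restricted to the larger ball. Every cell of $w$ lies within distance $(\Lambda+1)\delta$ of $w$. For small $\delta$, the points of the first ball where the supremum exceeds $3\eta$ thus have outer measure at most $((62\Lambda)^d+1)\|g_1\|_1/\eta$. Since $\|g_1\|_1$ can be made arbitrarily small, the infimum exceeds $3\eta$ only on a null set. ∎

By Rademacher's theorem, there is a Borel set $\Omega$ of full measure on which $\Pi$ is differentiable and Lemma 11 holds for $g=(P,\Sigma)$.

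**Lemma 12.** *Let $w\in\Omega$ and $\lambda\in(0,1)$. Suppose that $t_k>0$, $a_k\to0$, $\|(a_k)_x\|=O(t_k)$ and $D_w(a_k)=O(t_k^2)$. Then*

$$
T(w)^\top\big(\Pi(w+\lambda a_k)-\Pi w\big)=\lambda\Sigma(w)(a_k)_x+o(t_k).
$$

*Proof.* Drop the index $k$, and rescale $t$ so that $\|a_x\|\le t$ and $D_w(a)\le t^2$. Put $T=T(w)$ and $H(u)=T^\top\Pi u-\Sigma(w)u_x$. We must show that $H(w+\lambda a)-H(w)=o(t)$.

For almost every $u$,

$$
\nabla H(u)v=T^\top N(u)v+(\Sigma(u)-\Sigma(w))v_x .
$$

Set $\chi(u)=\|T^\top N(u)T\|+\|\Sigma(u)-\Sigma(w)\|$. Since $0\preceq N\preceq P$, the Cauchy–Schwarz inequality gives

$$
\|\nabla H(u)v\|\le\sqrt{\chi(u)\;v^\top P(u)v}+\chi(u)\|v_x\|. \tag{4}
$$

Since $N(w)T=0$, the function $\chi$ is at most a constant times $\|g-g(w)\|$.

Fix $0<\kappa\le\min\{\lambda,1-\lambda\}$, $\theta\in[\kappa,\lambda]$ and $\delta>0$. Let $c=w+\theta a$ and $K=K(c,2t^2,\delta)$. Since $0\le D_w\le t^2$ on the segment $[0,a]$, we have $\kappa a\in K$ for large $k$. Thus $c+\frac12K$ is a $(\delta,\lceil1/\kappa\rceil)$-cell of $w$. Let $\bar\chi$ be the average of $\chi$ over it. Convexity and the bound $0\le D_c\le2t^2$ on $K$ imply

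$$
|\langle\Pi u-\Pi c,b\rangle|\le2t^2\qquad(u\in c+\tfrac12K,\ b\in\tfrac12K). \tag{5}
$$

Take $v=\theta'a$ with $0\le\theta'\le\kappa/4$, and $b\in\eta K$ with $0<\eta\le1/4$. By (2) and (5), $\|\Pi(u+b)-\Pi u\|^2\le8\eta t^2$ for $u\in\{c,c+v\}$. The linear part of $H$ cancels in the following comparison, so

$$
\big\|[H(c+v)-H(c)]-[H(c+b+v)-H(c+b)]\big\|\le2\|T\|\sqrt{8\eta}\;t .
$$

For almost every $b$, the map $\Pi$ is differentiable almost everywhere on $[c+b,c+b+v]$. By (5),

$$
\int_0^1v^\top P(c+b+\tau v)v\,d\tau=\langle\Pi(c+b+v)-\Pi(c+b),v\rangle\le4t^2 .
$$

The average of $\chi(c+b+\tau v)$ over $b\in\eta K$ and $\tau\in[0,1]$ is at most $\gamma=(2\eta)^{-d}\bar\chi$. Integrating (4), averaging over $b$ and applying Cauchy–Schwarz gives

$$
\|H(c+v)-H(c)\|\le\big(2\sqrt\gamma+\gamma+2\|T\|\sqrt{8\eta}\big)t .
$$

Divide by $t$ and take the upper limit in $k$. Then take the infimum over $\delta$ using Lemma 11, and finally let $\eta\to0$. This gives $H(c+v)-H(c)=o(t)$.

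A fixed number of such steps joins $w+\kappa a$ to $w+\lambda a$. For the remaining piece, (2) and $D_w(\kappa a)\le\kappa t^2$ give

$$
\|H(w+\kappa a)-H(w)\|\le(\|T\|\sqrt{2\kappa}+\kappa)t .
$$

Since $\kappa$ can be arbitrarily small, the lemma follows. ∎

**Lemma 13.** *If $w\in\Omega$, then $D_w(\xi,s)\ge\frac12\xi^\top\Sigma\xi-o(\|\xi\|^2)$ as $(\xi,s)\to0$.*

*Proof.* Consider a sequence $a=(\xi,s)\to0$ with $t=\|\xi\|>0$. Since $\Sigma\preceq I$, we may assume $D_w(a)\le t^2$. For $\theta\in[0,1]$, the sequence $a^\theta=a-\theta T\xi$ satisfies the hypotheses of Lemma 12, because $\sqrt{2D_w}$ is Lipschitz. Hence, for fixed $\lambda\in(0,1)$,

$$
-\frac{d}{d\theta}D_w(\lambda a^\theta)=\lambda^2(1-\theta)\,\xi^\top\Sigma\xi+o(t^2).
$$

By (2), the left side is $O(t^2)$ uniformly in $\theta$. Integrating, and using dominated convergence and $D_w\ge0$, gives

$$
D_w(a)\ge D_w(\lambda a)\ge\tfrac12\lambda^2\xi^\top\Sigma\xi-o(t^2).
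$$

Now let $\lambda\to1$. ∎

**Lemma 14.** *Let $\mathcal B$ be the set of $w\in\Omega$ for which there exist $\nu\in\{0\}\times\mathbb R^m$ and $\kappa>0$ with*

$$
w+\nu\in\Omega,\qquad\Sigma(w+\nu)\ne\Sigma(w),\qquad \Pi(w+\lambda\nu)=\Pi w\quad(-\kappa\le\lambda\le1+\kappa).
$$

*Then $\mathcal B$ is null.*

*Proof.* The set is a projection of a Borel set, hence measurable. Suppose it is not null. The Jankov–von Neumann selection theorem and Lusin's theorem give a compact set $E\subset\mathcal B$ of positive measure, a common $\kappa$, and a continuous choice of $\nu$ on $E$.

Let $w\in E$ be a density point, and fix $\xi\in\mathbb R^n$. There are points $w_t=w+tT(w)\xi+o(t)$ in $E$ as $t\downarrow0$. Write $\nu=\nu(w)$, $\nu_t=\nu(w_t)$, $\tilde w=w+\nu$ and $\tilde w_t=w_t+\nu_t$. Then $\tilde w_t\to\tilde w$, and

$$
(\tilde w_t-\tilde w)_x=t\xi+o(t),\qquad \Pi\tilde w_t-\Pi\tilde w=\Pi w_t-\Pi w=t(\Sigma(w)\xi,0)+o(t). \tag{6}
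$$

The function $\Delta=D_w(\cdot-w)$ vanishes on $w+[-\kappa,1+\kappa]\nu$, so it also equals $D_{\tilde w}(\cdot-\tilde w)$. On $w_t+[-\kappa,1+\kappa]\nu_t$ it is affine and nonnegative, and $\Delta(w_t)=O(t^2)$. Therefore $\Delta(w_t+(1+\kappa)\nu_t)=O(t^2)$.

Put $\theta=(1+\kappa)/(1+2\kappa)$ and $\beta=\theta(1+\kappa)>1$. Direct calculation gives

$$
\theta\big(w_t+(1+\kappa)\nu_t\big)+(1-\theta)(w-\kappa\nu)=\tilde w+\beta(\tilde w_t-\tilde w)+O(t).
$$

By convexity and the Lipschitz property of $\sqrt{2\Delta}$, the vector $a=\beta(\tilde w_t-\tilde w)$ satisfies $D_{\tilde w}(a)=O(t^2)$.

Apply Lemma 12 at $\tilde w$ with $\lambda=1/\beta$, and substitute (6). Since the top block of $T(\tilde w)$ is $I$, we obtain $\Sigma(w)\xi=\Sigma(\tilde w)\xi$. As $\xi$ was arbitrary, this is a contradiction. ∎

**Completion of the proof.** The *faces* of a differentiable convex function on $\mathbb R^m$ are the level sets of its gradient. Caravenna and Daneri (2010) prove that when Lebesgue measure is disintegrated over the faces, almost every conditional measure is equivalent to the Hausdorff measure of the dimension of its face. Consequently, given a null set, almost every point lies in the relative interior of its face, and that face meets the null set in a set of zero Hausdorff measure of its own dimension.

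Apply this to $\Psi(w_x,\cdot)$ for almost every $w_x$. The face through $w$ is

$$
Z=\{w+(0,s):D_w(0,s)=0\}.
$$

By (2), $\Pi$ is constant on $Z$, and all points of $Z$ share one tangent plane to $\Psi$. The set where (1) holds is Borel. By Fubini's theorem and Lemma 14, it therefore suffices to treat $w\notin\mathcal B$ such that $Z'=\Omega\cap\operatorname{ri}Z$ contains $w$ and has full measure in $Z$. For such $w$, the matrix $\Sigma$ is constant on $Z'$.

If (1) fails, there are $\eta>0$, $0\ne\xi_k\to0$ and $s_k\to\bar s$ with

$$
D_w(\xi_k,s_k)\le\tfrac12\xi_k^\top\Sigma\xi_k-\eta\|\xi_k\|^2 .
$$

Then $\bar w=w+(0,\bar s)\in Z$. Choose $w_1\in Z'$ with $w_2=(\bar w+w_1)/2\in Z'$; almost every $w_1\in Z$ will do. The midpoint of $w+(\xi_k,s_k)$ and $w_1+T(w_1)\xi_k$ has the form $w_2+(\xi_k,s_k')$ with $s_k'\to0$. Convexity and (3) at $w_1$ give

$$
D_{w_2}(\xi_k,s_k')\le\tfrac12\xi_k^\top\Sigma\xi_k-\tfrac\eta2\|\xi_k\|^2+o(\|\xi_k\|^2).
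$$

This contradicts Lemma 13 at $w_2$. ∎

### A.2 Proof of Proposition 6

Write $z=z^*$, $w=w^*$, $v=w-z=-\omega(z)$ and $A=\nabla^2_{xx}f(z)$. A deviation $h$ changes Player 1's cost by

$$
-\langle v_x,h\rangle+\tfrac12h^\top Ah+o(\|h\|^2). \tag{7}
$$

Since $\Psi(w)=\max_{z'\in\mathcal G}\{\langle w,z'\rangle-\frac12\|z'\|^2\}$, we have

$$
D_w(a)=\max_{u\in\mathcal G-z}\big\{\langle a+v,u\rangle-\tfrac12\|u\|^2\big\}. \tag{8}
$$

Define the corresponding function for the slice,

$$
\psi(\xi)=\max_{h:\ z+(h,0)\in\mathcal G}\big\{\langle\xi+v_x,h\rangle-\tfrac12\|h\|^2\big\}.
$$

Then $\psi(\xi)\le D_w(\xi,s)$ for every $s$. By (3), $\psi(\xi)\le\frac12\xi^\top\Sigma\xi+o(\|\xi\|^2)$.

*Suppose $\mu(A,\Sigma)>0$.* Choose $\eta>0$ so that $S=\Sigma+\eta I$ satisfies $\mu(A,S)>0$, that is, $S^{-1}+A-I\succ0$. For feasible $h$, taking $\xi=S^{-1}h$ in the definition of $\psi$ gives

$$
-\langle v_x,h\rangle\ge\tfrac12h^\top(S^{-1}-I)h-o(\|h\|^2).
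$$

Thus (7) is positive for small feasible $h\ne0$. Applied to both players, this proves the first assertion.

*Suppose $z$ is qualified and $\mu(A,\Sigma)<0$.* We first show that

$$
\psi(\xi)=\tfrac12\xi^\top\Sigma\xi+o(\|\xi\|^2). \tag{9}
$$

Let $\rho=C(\|v\|+1)$ and $\Gamma(u)=\langle\xi,u_x\rangle+\langle v,u\rangle-\frac12\|u\|^2$. By (8) and the minimax theorem,

$$
\min_{\|s\|\le\rho}D_w(\xi,s)=\max_{u\in\mathcal G-z}\{\Gamma(u)-\rho\|u_y\|\}.
$$

The maximum is nonnegative and $\langle v,u\rangle\le0$, so the maximizer satisfies $\|u\|\le2\|\xi\|$. For small $\xi$, the qualification provides $(h,0)\in\mathcal G-z$ within distance $C\|u_y\|$ of $u$. The function $\Gamma$ is $(\|v\|+1)$-Lipschitz between these points. Hence $\psi(\xi)\ge\Gamma(u)-\rho\|u_y\|$, and (1) gives (9).

The maximizer $h(\xi)$ defining $\psi$ equals $\nabla\psi(\xi)$. Pointwise convergence of differentiable convex functions to a differentiable limit implies convergence of their gradients (Rockafellar, 1970, Theorem 25.7). So (9) gives $h(t\xi)=t\Sigma\xi+o(t)$. For this deviation, $-\langle v_x,h\rangle=\langle t\xi,h\rangle-\frac12\|h\|^2-\psi(t\xi)$, and (7) becomes

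$$
\tfrac12t^2\,\xi^\top\big(\Sigma+\Sigma(A-I)\Sigma\big)\xi+o(t^2).
$$

A unit eigenvector of $I+\Sigma^{1/2}(A-I)\Sigma^{1/2}$ for the eigenvalue $\mu(A,\Sigma)<0$ lies in the range of $\Sigma^{1/2}$. Write it as $\Sigma^{1/2}\xi$. The cost change is then $\frac12t^2\mu(A,\Sigma)+o(t^2)$, which is negative for small $t$. ∎

### A.3 Proof of Theorem 7

**Part 1.** Step 4 ensures

$$
\|z_{k+1}-z_k\|\ge\tfrac12\min\{\|R(z_k)\|,\tfrac12\}^2 .
$$

Stationary points are fixed by definition, and $R$ is continuous. Both claims follow.

**Parts 2 and 3.** Let $z^*$ be regular, and let $e=\|z-z^*\|\to0$ with $z\in\mathcal G\setminus\{z^*\}$. We have

$$
R(u)=M(u-z^*)+o(\|u-z^*\|).
$$

Since $M$ is invertible, $z^*$ is an isolated stationary point and $r=t^2=\Theta(e)$. Also $\|w-w^*\|=O(e)$, $\ell\to\infty$ and $\ell t\to0$.

*The Newton point.* Since $e/t\to0$, we have $\tilde P\to P$ and $B\to M$. If $\|u_j-z^*\|\le e$, the bracket in Step 1 equals $R(u_j)+O(e^2)$. Thus, for a constant $C_1$ and small $e$,

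$$
\|u_{j+1}-z^*\|\le\tfrac12\|u_j-z^*\|+C_1e^2\le e .
$$

By induction, $\|u_\ell-z^*\|\le re+2C_1e^2=O(e^2)$.

*The curvature test.* Fix $\xi$. Step 2 is gradient descent with unit step on the convex, 1-smooth function $s\mapsto D_w(t\xi,s)$. Its values decrease, so (2) gives $\|s_\ell\|\le\ell t\|\xi\|\to0$. The standard estimate for gradient descent gives

$$
D_w(t\xi,s_\ell)\le D_w(t\xi,s)+\frac{\|s\|^2}{2\ell}\qquad\text{for all }s. \tag{10}
$$

Moreover, $|D_w(a)-D_{w^*}(a)|\le2\|w-w^*\|\|a\|$, which is $o(t^2)$ for $\|a\|=O(\ell t)$.

Taking $s=t(T(w^*)\xi)_y$ in (10) and using (3) gives $\limsup Q(\xi)\le\xi^\top\Sigma\xi$. Sliceability of $w^*$ gives $\liminf Q(\xi)\ge\xi^\top\Sigma\xi$. By polarization, $\tilde\Sigma_x\to\Sigma_x$, and likewise $\tilde\Sigma_y\to\Sigma_y$. As $\mu$ is continuous, $\sigma=\operatorname{sign}\mu^*$ for all small $e$.

*The step.* If $\mu^*>0$, then $\hat z=z^*+O(e^2)$. If $\mu^*<0$, then

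$$
\hat z=\Pi\big(z^*+2(z-z^*)\big)+O(e^2)=z^*+2(z-z^*)+o(e).
$$

For the last equality, note that every limit $u$ of $(z-z^*)/e$ lies in the tangent cone of $\mathcal G$ at $z^*$. Convexity then gives $\operatorname{dist}(z^*+\tau u,\mathcal G)=o(\tau)$ as $\tau\downarrow0$.

In both cases $\|\hat z-z\|=e+o(e)>r^2$, so Step 4 keeps $\hat z$. The output is $\hat z+O(e^2)$, uniformly in $\alpha$. Together with Proposition 6, this proves parts 2 and 3.

**Part 4.** If $\mu^*<0$, then $P\neq0$, so $\mathcal G$ is not a singleton and the repeller $z^*$ is not a LASE. Now combine parts 2 and 3 with Proposition 6.

**Part 5.** The stationary points are isolated, hence countable. If $z_k$ is nonstationary, then $z_{k+1}$ is conditionally uniform on a nondegenerate segment. So almost surely no iterate is stationary. A sequence of iterates can converge to a repeller only by landing on it. By part 1, any limit is therefore a stationary point with $\mu^*>0$, and part 2 applies. ∎

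### A.4 Proof of Theorem 8

The perturbed field is $\omega(z)+\varepsilon z+b$. At each of its stationary points, $z^*=\Pi w^*$ and

$$
b=-F_\varepsilon(w^*),\qquad F_\varepsilon(w)=\omega(\Pi w)+\varepsilon\Pi w+w-\Pi w .
$$

Fix a sliceable $w$, and evaluate the derivatives of $f$ at $\Pi w$. The determinant of $I-P(I-J-\varepsilon I)$ is a nonzero polynomial in $\varepsilon$, because its leading coefficient is the product of the nonzero eigenvalues of $P$. For each player, $\det(I+\Sigma^{1/2}(A+\varepsilon I-I)\Sigma^{1/2})$ is also a nonzero polynomial, since it is positive for large $\varepsilon$. Thus regularity fails at $w$ for only finitely many $\varepsilon$.

By Theorem 4 and Fubini's theorem, the pairs $(\varepsilon,w)$ at which regularity fails or $w\in\mathcal N$ form a null subset of $\mathbb R^{d+1}$. The map $(\varepsilon,w)\mapsto(\varepsilon,-F_\varepsilon(w))$ is locally Lipschitz, so the image of this subset is null. That image contains every exceptional $(\varepsilon,b)$. ∎

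### A.5 Proof of Proposition 9

Let $z=\Pi w$ and $v=w-z$, and define $\psi$ as in Section A.2. Since $P\succeq0$, the Jacobian $[P_{yx}\ P_{yy}]$ of $u\mapsto(\Pi u)_y$ has the same rank as $P_{yy}$. By the constant rank theorem, the level set of this map through $w$ is locally a $C^1$ manifold. Its tangent space contains the range of $T$.

Hence there is $a=T\xi+o(\|\xi\|)$ with $\Pi(w+a)=z+(h,0)$ and $\|h\|=O(\|\xi\|)$. The vector $(h,0)$ attains the maximum in (8), so

$$
\psi(\xi)\ge D_w(a)+\langle\xi-a_x,h\rangle=\tfrac12\xi^\top\Sigma\xi+o(\|\xi\|^2).
$$

Together with $\psi(\xi)\le D_w(\xi,s)$ and (3), this proves both (1) and (9). The qualification was used only to obtain (9). ∎

## Appendix B. The Qualification Cannot Be Omitted

Let $\phi$ be smooth and strictly increasing on $[0,1]$, with $\phi'=0$ on a Cantor set $S\subset(0,1)$ of positive measure. Take $n=m=2$, and let $\mathcal G$ be the convex hull of the curve

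$$
\gamma(\tau)=(\tau,\tau^2,\phi(\tau),\phi(\tau)^2),\qquad 0\le\tau\le1 .
$$

By strict convexity of the square, both slices through $\gamma(\tau)$ are singletons. Every point of the curve is therefore a local GNE for every payoff.

The vector $v_0=(2\tau,-1,0,0)$ satisfies $\langle v_0,\gamma(\tau')-\gamma(\tau)\rangle=-(\tau'-\tau)^2$. Hence every $v\perp\gamma'(\tau)$ within a small fixed distance of $v_0$ is normal to $\mathcal G$ at $\gamma(\tau)$. For $0<\tau<1$, the points $w=\gamma(\tau)+v$ fill an open set, on which $(\tau,v)$ are smooth coordinates and

$$
P=\frac{\gamma'\gamma'^\top}{\|\gamma'\|^2-\langle v,\gamma''\rangle}.
$$

The points with $\tau\in S$ have positive measure. At these points $P=\operatorname{diag}(\Sigma_x,0)$, and its nonzero eigenvalue $p$ is at least some $p_0>0$.

Take $f=-\frac L2\|x\|^2$ with $L>1/p_0$, and let $|\varepsilon|<1$. Both Player 1's value of $\mu$ and $\det\nabla F_\varepsilon$ equal $1-p(L+1-\varepsilon)<0$. The map of Section A.4 is thus a local diffeomorphism at these points, and it sends them to a set of parameters $(\varepsilon,b)$ of positive measure. By Theorems 7 and 8, almost every such game has a regular stationary local GNE that repels SliND.
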